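# Physics Informed Learning with Fallible Experts:

Claude

*Autonomous unpublished manuscript*

## The Price of a Misspecified Linear ODE

### Abstract

Physics-informed learning relies on an expert's differential equation, whose coefficients may be wrong. We determine what such knowledge is worth for scalar linear ODEs with constant coefficients, when a trajectory is recovered from $n$ equally spaced samples in Gaussian noise of known variance $\sigma^2$. For **every** set of equations of order $s$, the minimax total squared error is $2\sigma^2\log N$, up to a factor $1\pm\eta$ and an additive term $O_\eta(\sigma^2s)$. Here $N$ is the covering number of the set in a hyperbolic-type distance between characteristic roots. No condition on amplitude, stability or root separation is needed. To the same precision, we characterize all attainable trade-offs between trusting an expert and guarding against the expert's errors. In particular, the excess error caused by a wrong equation is at most $(1+\eta)\sigma^2$ times a transport distance between the two sets of roots, plus $O_\eta(\sigma^2s)$. The constant one is optimal for oscillatory equations of fixed order. The results are statistical, and we do not give an efficient algorithm.

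## Introduction

Physics-informed neural networks [2] add the residual of a differential equation to a data-fitting loss. Zhao et al. [1] asked what happens when the equation comes from a fallible expert. They had nine participants estimate the ODE of a vibrating lathe, and the answers differed widely. Their theorem lets the weight of the physics vanish as data accumulate, so that a wrong prior is eventually harmless. Their wider goal was to benefit from a good expert while staying safe from a bad one. How large the benefit can be, and how to measure the quality of an expert, remained open.

Two lines of work come closest. Doumèche [3] and Gogolashvili [4] obtain minimax rates for functions with a bounded residual under one given operator. Such a bound does not describe a wrong coefficient well, because the residual then grows with the amplitude of the signal. The second line treats a completely unknown linear recurrence [5, 6, 7], or unknown but separated frequencies [8]. For complex signals of order $s$, Ostrovskii [7] attains a total error of order $\sigma^2s\log(en)\log^2(es)\log(en/s)$ at fixed confidence with a tractable estimator. These bounds do not quantify partial knowledge of the equation.

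We treat arbitrary partial knowledge, in the setting of the lathe problem: a scalar constant-coefficient equation, uniform sampling and Gaussian noise. Our main contributions are:

- A formula for the minimax risk over every set of equations of order $s$, sharp in its leading constant up to an additive $O(s)$.
- An oracle inequality for every probabilistic belief about the equation, and a converse showing that every estimator is matched by some belief.
- An approximation theorem behind both results. The solutions of all equations near a given one lie within relative error $\varepsilon$ of a single linear space of dimension $O(s\log(1/\varepsilon))$.

Code-length penalties [9] and the constant $2$ for sparse vectors [10] are classical. The difficulty here is that the solution spaces form a continuum and have arbitrarily ill-conditioned bases. The new part is the geometry that reduces this continuum to a discrete family at a cost of only $O(s)$. Approximation by prescribed poles is studied in [17], and our proof borrows ideas from Carleson's contour method [12], partial balayage [13] and multipole expansions [14].

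## Background: Linear Models and Their Roots

We observe
$$y_t=u_t+\sigma\xi_t,\qquad t=0,\dots,n-1,$$
where $u\in\mathbb R^n$, the $\xi_t$ are independent standard normal, and $\sigma$ is known. The norm $\|\cdot\|$ is the unnormalized Euclidean norm.

A *model* of order $s\in\{1,\dots,n\}$ is a real monic polynomial $p(z)=\sum_{i\le s}p_iz^i$ with $p_0\ne0$. Its solution space
$$V_p=\Big\{f\in\mathbb R^n:\ \sum_i p_if_{t+i}=0\ \text{ for }0\le t<n-s\Big\}$$
has dimension $s$. A real ODE with characteristic exponents $\lambda_j$, sampled at step $\Delta t$, gives the model with roots $e^{\lambda_j\Delta t}$. If $|\operatorname{Im}\lambda_j|\Delta t<\pi$ for all $j$, its sampled solutions are exactly $V_p$. An unknown constant forcing term adds the root $1$.

Let $\kappa(z,z')=2|z-z'|/\sqrt{(1+|z|^2)(1+|z'|^2)}$ be the chordal distance, and let $\mathbb T$ be the unit circle. Define
$$\delta(z)=\frac1n+\kappa(z,\mathbb T),\qquad d(z,z')=\log\Big(1+\frac{\kappa(z,z')}{\min\{\delta(z),\delta(z')\}}\Big).\tag{1}$$
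This is a hyperbolic-type distance on each side of $\mathbb T$, cut off at the resolution $1/n$.

For two models of the same order, match their roots with multiplicity. Let $d_\infty(p,q)$ be the least possible maximum of the matched distances, and $d_1(p,q)$ their least possible sum. Put $B(p)=\{q:d_\infty(p,q)\le1\}$. For a nonempty set $\mathcal P$ of models of order $s$, let $N(\mathcal P)$ be the least number of balls $B(q)$ that cover it, and let
$$R(\mathcal P)=\inf_{\hat u}\ \sup_{p\in\mathcal P}\ \sup_{u\in V_p}\ \sigma^{-2}\,\mathbb E\|\hat u-u\|^2 .$$
Throughout, $C$ and $c$ denote positive absolute constants, $\eta\in(0,1)$ is arbitrary, and $C_\eta$ depends only on $\eta$.

## Optimal Risk Under Misspecification

The first result shows that errors of size one in the distance $d$ are almost free, even when they occur in all roots at once.

**Lemma 1.1** For every model $q$ of order $s$ and every $\varepsilon\in(0,1/2)$, there is a subspace $W\subset\mathbb R^n$ with $\dim W\le Cs\log(1/\varepsilon)$ such that
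$$\operatorname{dist}(f,W)\le\varepsilon\|f\|\qquad\text{for all }p\in B(q),\ f\in V_p .$$

A *belief* is a probability measure $\pi$ on models, possibly of several orders. The next theorem assumes neither that the belief is accurate nor that $u$ solves any model exactly.

**Theorem 1** For every belief $\pi$ and every $\eta$, there is an estimator such that, for all $u\in\mathbb R^n$ and all models $p$,
$$\mathbb E\|\hat u-u\|^2\le(1+\eta)\operatorname{dist}(u,V_p)^2+\sigma^2\Big[(2+\eta)\log\frac1{\pi(B(p))}+C_\eta\deg p\Big].\tag{2}$$

Appendix C also gives an explicit penalized least-squares estimator that satisfies (2) with $C_\eta$ in place of $2+\eta$. The main theorem shows that (2) is optimal for every form of prior knowledge.

**Theorem 2** (a) For all $1\le s\le n$ and every nonempty set $\mathcal P$ of models of order $s$,
$$\max\{s,\ (2-\eta)\log N(\mathcal P)-C_\eta s\}\ \le\ R(\mathcal P)\ \le\ (2+\eta)\log N(\mathcal P)+C_\eta s.\tag{3}$$

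(b) Let $\hat u$ be any estimator, and put $r(p)=\sup_{u\in V_p}\sigma^{-2}\mathbb E\|\hat u-u\|^2$. There is a belief $\pi$ such that, for every model $p$,
$$r(p)\ge(2-\eta)\log\frac1{\pi(B(p))}-C_\eta\deg p .$$

Thus $R(\mathcal P)\asymp s+\log N(\mathcal P)$ with absolute constants. Moreover, $R(\mathcal P)/\log N(\mathcal P)\to2$ along any sequence of problems with $\log N(\mathcal P)/s\to\infty$. Part (b) applies to every procedure, including a neural network with a cross-validated physics weight.

The last theorem concerns experts who each supply one equation and no error bar.

**Theorem 3** (a) Given models $q_1,\dots,q_M$ of order $s$, there is an estimator such that, for all $u\in\mathbb R^n$ and all $p$ of order $s$,
$$\mathbb E\|\hat u-u\|^2\le(1+\eta)\operatorname{dist}(u,V_p)^2+(1+\eta)\sigma^2\min\Big\{\min_i d_1(p,q_i)+2\log M,\ s\log\frac ns\Big\}+C_\eta\sigma^2s .$$

(b) If a model $q$ of order $s$ has $k\ge1$ conjugate pairs of nonreal roots and $0\le D\le2k\log n$, then
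$$R(\{p:d_1(p,q)\le D\})\ge(1-\eta)D-C_\eta s\log(es).$$

The second entry of the minimum holds however wrong the experts are. For real signals and expected loss, it removes the extra logarithmic factors of [7], although without the tractability obtained there.

## Turning Machine Analysis

**One vibration mode** The lathe equation in [1] has the form $ay''+by'+cy+d_0=0$. In the underdamped case its model has roots $1$, $e^{\lambda\Delta t}$ and $e^{\bar\lambda\Delta t}$. Suppose $M$ experts propose exponents $\lambda_1,\dots,\lambda_M$, and all exponents have modulus at most $1/\Delta t$. Let $T=n\Delta t$. By (1) and Theorem 3, one estimator has mean squared error per sample at most
$$\frac{\sigma^2}{n}\Big[(2+\eta)\Big(\log M+\min_i\log\Big(1+\frac{|\lambda-\lambda_i|}{1/T+\min\{|\operatorname{Re}\lambda|,|\operatorname{Re}\lambda_i|\}}\Big)\Big)+C_\eta\Big].$$
An expert should therefore be judged by the error in the exponent, measured in units of the damping rate plus $1/T$. The cost is logarithmic in this error and does not depend on the amplitude.

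A fixed quadratic physics penalty behaves differently. Minimizing it together with the squared data loss over $\mathbb R^n$ gives a linear smoother. Its bias grows without bound on multiples of any signal that violates the expert's equation.

**Relations between modes** Theorem 2 also measures structural knowledge. Suppose the roots are $e^{\pm ij\omega}$ for $j=1,\dots,k$, with $2k\le n$ and $\omega$ in an interval of length $\ell$. Then $N\le1+kn\ell$, so $R\le(2+\eta)\log(1+kn\ell)+C_\eta k$. The logarithm is paid once for all $k$ harmonics.

## Conclusion

For scalar constant-coefficient equations under uniform sampling and Gaussian noise, the value of any expert knowledge is determined, up to $O(s)$, by the entropy of the admissible roots. The loss is measured on the observation window, and the estimator attaining the sharp constant is obtained by a minimax argument. Efficient computation, forecasting, irregular sampling and variable coefficients are not treated here.

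## References

[1] Z. Zhao, X. Ding, G. Atulya, A. Davis, A. Singh. Physics informed machine learning with misspecified priors: An analysis of turning operation in lathe machines.

[2] M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.

[3] N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

[4] D. Gogolashvili. When does physical information help learning? arXiv:2612.37278.

[5] A. Juditsky, A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I. arXiv:0809.0814.

[6] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.

[7] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[8] G. Tang, B. Bhaskar, B. Recht. Near minimax line spectral estimation. *IEEE Trans. Inf. Theory* 61, 2015.

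[9] A. Barron, L. Birgé, P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113, 1999.

[10] D. Donoho, I. Johnstone, J. Hoch, A. Stern. Maximum entropy and the nearly black object. *J. R. Stat. Soc. B* 54, 1992.

[11] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.

[12] J. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[13] B. Gustafsson, M. Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. *Nonlinear Anal.* 22, 1994.

[14] L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 1987.

[15] M. Talagrand. The supremum of some canonical processes. *Amer. J. Math.* 116, 1994.

[16] R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

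[17] M. Fisher, G. Hug, F. Dörfler. Approximation by simple poles, Part I. arXiv:2207.03982.

# Appendix

## A. Cells and Standard Tools

We write $\lesssim$ and $\asymp$ for bounds with absolute constants. Let $L$ be a large absolute constant, fixed in Step 3 of Appendix B. The constants used to choose $L$ do not depend on it.

If $n<16L$, then $\log N(\mathcal P)\lesssim s$, and the results follow by taking $\hat u=y$ and $W=\mathbb R^n$. Otherwise choose $J$ with $L/n\le2^{-J}<2L/n$.

**Cells.** For each half-open dyadic arc $I\subset\mathbb T$ of generation $j\le J$, form the cell
$$Q=\{\rho\zeta:\ \zeta\in I,\ 1-2^{-j}\le\rho<1-2^{-j-1}\},\qquad |Q|=2^{-j}.$$
For the *bottom* generation $j=J$, let $\rho$ run up to $1$ inclusive. The *top* cell is the disc $|z|<1/2$. Reflect these inner cells by $z\mapsto1/\bar z$ to obtain outer cells, keeping $\mathbb T$ in the inner ones. The cells partition the sphere and form two binary trees. Each cell counts as its own descendant.

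Cells are *adjacent* if their closures meet, and $Q^+$ is the union of $Q$ and its adjacent cells. A cell has diameter $\lesssim|Q|$, area $\asymp|Q|^2$ and $O(1)$ adjacent cells, whose sizes are within a factor $2$ of its own. The set $Q^+$ contains the $c_0|Q|$-neighborhood of $Q$, for an absolute $c_0>0$. Put
$$D(Q,Q')=|Q|+|Q'|+\kappa(Q,Q'),\qquad K(Q,Q')=|Q||Q'|/D(Q,Q')^2 .$$
Nonadjacent cells satisfy $D\asymp\kappa(Q,Q')$. Summing along one generation gives
$$\sum_{|Q'|=b}K(Q,Q')\lesssim\min\{1,|Q|/b\}.\tag{4}$$

A *fork* of a set $U$ of cells is a cell both of whose children have descendants in $U$. There are at most $|U|$ forks.

**Patterns.** A *pattern* $\alpha$ assigns a nonnegative integer to each cell, and $|\alpha|$ is their sum. The pattern of a polynomial counts its roots in each cell. We use the following count repeatedly:

(P) If the roots of a model of order $s$ lie in a given set of at most $As$ cells, there are at most $2^{(A+1)s}$ possible patterns.

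Once $L$ is fixed, $\delta\asymp|Q|$ on $Q$. So the points within $d$-distance $1$ of a cell meet $O(1)$ cells, and each cell splits into $O(1)$ sets of $d$-diameter at most $1$. Hence
$$\big|\log N(\mathcal P)-\log\#\{\text{patterns of models in }\mathcal P\}\big|\lesssim s.\tag{5}$$

**Carleson embedding.** A family of inner cells has *packing constant* $A$ if its members descending from any cell $Q_0$ have total size at most $A|Q_0|$. For each member choose a point $x_Q$ within $O(|Q|)$ of $Q$, with $1-|x_Q|\asymp|Q|$. Let $P_x$ be the Poisson kernel and $P\varphi$ the Poisson integral. Carleson's embedding theorem [12, Chapters I–II] and duality give
$$\sum_Q|Q|\,|P\varphi(x_Q)|^2\lesssim A\int_{\mathbb T}|\varphi|^2,\qquad \int_{\mathbb T}\Big|\sum_Q|Q|b_QP_{x_Q}\Big|^2\lesssim A\sum_Q|Q||b_Q|^2,\tag{6}$$
$$\Big\|\sum_Qc_Q|Q|^{1/2}(x_Q^t)_{t\ge0}\Big\|_{\ell^2}^2\lesssim A\sum_Q|c_Q|^2.\tag{7}$$
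The outer tree is handled by reflection.

**Information and estimation.** For a finitely supported random vector $X$, let $m(\gamma)$ be its Bayes squared error given $Y_\gamma=\sqrt\gamma X+\xi$. Then $m$ is nonincreasing, and by [11],
$$I(X;Y_\gamma)=\tfrac12\int_0^\gamma m(\gamma')\,d\gamma'.\tag{8}$$

## B. Proof of Lemma 1.1

For a pattern $\alpha$, let $X_\alpha$ be the closure of the union of the spaces $V_p$ over real $p$ with $p_0\neq0$ and pattern at most $\alpha$. Here $V_p=\mathbb R^n$ if $\deg p\ge n$.

**Lemma B.1** For every pattern with $|\alpha|=s\ge1$ and every integer $k\ge1$, there is a subspace $W_k$ of dimension at most $Csk$ such that $\operatorname{dist}(f,W_k)\le2^{-k}\|f\|$ for all $f\in X_\alpha$.

Lemma 1.1 follows, because all models in $B(q)$ have patterns dominated by one pattern of size $O(s)$.

*Proof of Lemma B.1*

We may assume that $n/s$ exceeds a large constant depending on $L$, since otherwise $W_k=\mathbb R^n$ works. We allow complex coefficients and take real parts at the end.

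Let $f\in V_p$ with $\|f\|=1$. The space we construct depends only on $\alpha$ and $k$. By continuity of solutions in the coefficients, we may therefore move the roots slightly within their cells and assume that none lies on $\mathbb T$.

Extend $f$ to all $t\ge0$ by the recurrence. The series $\sum_tf_tz^{-t-1}$ and $\sum_tf_{t+n}z^{-t-1}$ are rational functions with denominator $p$ that vanish at infinity. Their difference $r$ satisfies
$$r(\zeta)=\sum_{t<n}f_t\zeta^{-t-1}\quad(\zeta^n=1),\qquad \frac1n\sum_{\zeta^n=1}|r(\zeta)|^2=1.$$
It suffices to approximate $r$ on the $n$th roots of unity.

**Step 1: Spreading the poles.** We use the Laplacian and area measure of the sphere. Let $\Phi(x)=\log(1/x)-(1-x^2)/2$ for $x<1$, and $\Phi(x)=0$ for $x\ge1$. For a root $a$ in an inner cell $Q$, put $\ell_a(z)=\Phi(2|z-a|/(c_0|Q|))$. For an outer root use the coordinate $1/z$. Then $\ell_a\ge0$ is supported in $Q^+$, and
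$$\Delta\ell_a=-2\pi\delta_a+m_a,\qquad 0\le m_a\lesssim|Q|^{-2}\mathbf 1_{Q^+}.$$
Consequently
$$m:=\sum_am_a\le m_*:=C\sum_Q\alpha(Q)|Q|^{-2}\mathbf 1_{Q^+},\qquad\int m_*\lesssim s .$$

Let $\rho=|Q|^{-2}$ on each cell $Q$. Since $\int\rho\asymp2^J$, we have $\int m_*<\int\rho$. There is a $C^1$ solution of
$$\Delta\psi=\rho\tanh\psi-m.\tag{9}$$
Indeed, the convex functional $\int(\frac12|\nabla\psi|^2+\rho\log\cosh\psi-m\psi)$ is coercive on $H^1$, by the Poincaré inequality and $\int m<\int\rho$. Its minimizer solves (9) and has bounded Laplacian, so it is $C^1$.

Let $\psi_*$ solve (9) with $m_*$ in place of $m$. Testing the difference of two such equations against the positive part of the difference of their solutions shows that the solution increases with $m$. Hence $0\le\psi\le\psi_*$. The densities $\nu=\rho\tanh\psi$ and $\nu_*=\rho\tanh\psi_*$ satisfy
$$0\le\nu\le\nu_*\le\rho,\qquad \int\nu_*=\int m_*\lesssim s.$$

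Let $g\le g_*$ be the Green potentials of $\nu\le\nu_*$ in each hemisphere, vanishing on $\mathbb T$. Define
$$w=|r|\exp\Big(-\sum_a\ell_a-\psi\Big),\qquad v=we^{-g}.$$
Both functions extend continuously across the poles, and $w\le|r|$. The measure $\Delta\log w+\nu$ is $2\pi$ times a nonnegative integer combination of point masses. So $\log v$ is subharmonic in each hemisphere, and $v=w$ on $\mathbb T$.

**Step 2: Only $O(s)$ cells are exceptional.** The Green function of the disc is
$$\frac1{4\pi}\log\Big(1+\frac{(1-|z|^2)(1-|z'|^2)}{|z-z'|^2}\Big).$$
For $z\in Q$, the cells in $Q^+$ contribute $O(1)$ to $g_*(z)$, because $\nu_*\le\rho$. Any other cell $Q'$ contributes $O(\nu_*(Q')K(Q,Q'))$. Since $\nu_*(Q')\lesssim1$, (4) bounds the total from cells larger than $Q$ by $O(1)$. Thus
$$\sup_Qg_*\lesssim1+S_Q,\qquad S_Q=\sum_{|Q'|\le|Q|}\nu_*(Q')K(Q,Q').\tag{10}$$
Applying (4) again, $\sum_QS_Q\lesssim s$, and $S_Q\lesssim1$ in the last two generations.

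Let $\mathcal B$ consist of:

- the two top cells;
- the cells $Q$ for which $Q^+$ meets $\{m_*>0\}$;
- the cells on which $\psi_*\ge1$ everywhere;
- the cells with $S_Q>1$.

Each cell of the third kind has $\nu_*(Q)\ge c$. So $|\mathcal B|\lesssim s$, and $\mathcal B$ depends only on $\alpha$.

If $Q\notin\mathcal B$, then $\inf_Q\psi_*<1$ and $0\le\Delta\psi_*\lesssim|Q|^{-2}$ on $Q^+$. Harnack's inequality with a bounded right-hand side gives $\sup_Q\psi_*\lesssim1$. Also $g_*\lesssim1$ on $Q$, and every $\ell_a$ vanishes there. Hence
$$|r|\lesssim w\lesssim v\quad\text{on every cell }Q\notin\mathcal B.\tag{11}$$

**Step 3: From the samples to the circle.** Put $E=\int_{\mathbb T}w^2$ and $h=2^{-J}$. On a disc of radius $ch$ centered in a bottom cell $Q$, we can write $w=|F|e^{-\varphi}$. Here $\varphi$ is the logarithmic potential of $\nu$ on that disc, with kernel $(2\pi)^{-1}\log(|z-z'|/h)$, and $F$ is holomorphic by Step 1. The bound $\nu\lesssim h^{-2}$ gives $|\varphi|+h|\nabla\varphi|\lesssim1$. Cauchy's estimates then give
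$$\sup_Q\,(w+h|\nabla w|)\lesssim a_Q,\qquad a_Q^2:=h^{-2}\int_{Q^+}w^2 .$$

In the last two generations $w\lesssim v$, by (10). The circle means of the subharmonic function $v^2$ increase towards $\mathbb T$. Therefore
$$\sum_{Q\text{ bottom}}h\,a_Q^2\lesssim E.\tag{12}$$
Comparing $E$ with its Riemann sum yields
$$E\le\frac{2\pi}n\sum_{\zeta^n=1}w(\zeta)^2+\frac{2\pi}n\int_{\mathbb T}|(w^2)'|\le2\pi+\frac{CE}{nh}\le2\pi+\frac{CE}L .$$
Fix $L\ge2C$. Then $E\le4\pi$.

**Step 4: A boundary with bounded packing constant.** Let $\mathcal B^*$ consist of $\mathcal B$ and its forks, so $|\mathcal B^*|\lesssim s$. Let $\mathcal D$ be the set of cells outside $\mathcal B^*$ that are adjacent to a cell of $\mathcal B^*$. We claim that $\mathcal D$ has packing constant $O(1)$ in each tree.

Call a cell *marked* if it has a descendant in $\mathcal B$. Call it *free* if it is unmarked and its parent is marked. Free cells in one tree have disjoint arcs. The bottom generation has packing constant $1$, so consider a cell $Q\in\mathcal D$ above it.

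- If $Q$ is marked, it has a free child, because it is neither in $\mathcal B$ nor a fork. Such cells have packing constant at most $2$.
- If $Q$ is unmarked, it descends from a free cell $F$. If $Q\ne F$, its marked neighbor has generation at least that of $F$ and does not descend from $F$. So the closed arc of $Q$ contains an endpoint of the arc of $F$. Each $F$ thus accounts for at most two cells per generation, of total size at most $3|F|$. Such cells have packing constant at most $3$.

This proves the claim.

Put $b_Q=\sup_Q|r|$ for $Q\in\mathcal D$. Above the bottom generation, (11), the bound $v\le Pw$ and Harnack's inequality give $b_Q\lesssim Pw(x_Q)$. In the bottom generation $b_Q\lesssim a_Q$. By (6) and (12),
$$\sum_{Q\in\mathcal D}|Q|b_Q^2\lesssim1.\tag{13}$$

**Step 5: Expansion.** Define
$$\chi(z)=\min\Big\{1,\ \min_{Q\in\mathcal B^*}\frac{\kappa(z,Q)}{c_0|Q|}\Big\}.$$
This function vanishes near the poles and outside $1/2\le|z|\le2$. Its gradient is supported on $\mathcal D$ and is $O(1/|Q|)$ on $Q\in\mathcal D$.

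Let $\mathcal E$ be the set of $n$th roots of unity lying in $Q^+$ for some $Q\in\mathcal B^*\cup\mathcal D$. Then $|\mathcal E|\lesssim s$. At any other root of unity $\zeta$ we have $\chi(\zeta)=1$, so the Cauchy–Pompeiu formula gives
$$r(\zeta)=\frac1\pi\sum_{Q\in\mathcal D}\int_Q\frac{r(z)\,\bar\partial\chi(z)}{\zeta-z}\,dx\,dy .$$

Split each $Q\in\mathcal D$ into $O(1)$ pieces of Euclidean diameter at most $c_0|Q|/4$, and choose a point $z_0$ in each piece. On that piece,
$$\Big|\frac1{\zeta-z}-\sum_{i<k}\frac{(z-z_0)^i}{(\zeta-z_0)^{i+1}}\Big|\lesssim\frac{2^{-k}|Q|}{(|Q|+\kappa(\zeta,Q))^2}\asymp2^{-k}P_{x_Q}(\zeta).$$
So, off $\mathcal E$, the function $r$ differs from a combination of the $O(sk)$ functions $(\zeta-z_0)^{-i-1}$ by at most $C2^{-k}\sum_Q|Q|b_QP_{x_Q}(\zeta)$.

Since $|Q|\ge1/n$, each Poisson kernel varies by a bounded factor between consecutive roots of unity. By (6) and (13), the mean square of the error over these points is $O(4^{-k})$. Add the indicator vectors of the points of $\mathcal E$, invert the discrete Fourier transform and take real parts. Replacing $k$ by $k+C$ completes the proof. ∎

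## C. Proof of Theorem 1

**Gaussian width.** Let $Z_\alpha=\sup\{\langle\xi,f\rangle:f\in X_\alpha,\ \|f\|\le1\}$. Let $\Pi_k$ project onto $W_k$, with $\Pi_0=0$ and $W_0=\{0\}$. For $f\in X_\alpha$ with $\|f\|\le1$, write $f=\sum_{k\ge1}(\Pi_k-\Pi_{k-1})f$. The $k$th term lies in $W_k+W_{k-1}$ and has norm at most $3\cdot2^{-k}$. Hence
$$\mathbb EZ_\alpha\lesssim\sum_k2^{-k}\sqrt{k|\alpha|}\lesssim\sqrt{|\alpha|}.\tag{14}$$

**Code lengths.** Write $\alpha\sim\beta$ if two models with these patterns are within $d_\infty$-distance $1$. Each $\beta$ is related to at most $C^{|\beta|}$ patterns. Define
$$e^{-x_\alpha}=C^{-|\alpha|}\sum_{\beta\sim\alpha}\pi(\text{pattern}=\beta).$$
Then $\sum_\alpha e^{-x_\alpha}\le1$. If $p$ has pattern $\alpha$, then
$$x_\alpha\le\log\frac1{\pi(B(p))}+C'\deg p.\tag{15}$$

**Penalized least squares.** Following [9], let $(\hat\alpha,\hat f)$ minimize $\|y-f\|^2+\operatorname{pen}(\alpha)$ over $\alpha$ and $f\in X_\alpha$, where $\operatorname{pen}(\alpha)=A\sigma^2(|\alpha|+x_\alpha)$. Fix $\beta$, and let $f_0\in X_\beta$ be nearest to $u$. Since $V_p+V_q\subset V_{pq}$, we have $\hat f-f_0\in X_{\hat\alpha+\beta}$. Thus
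$$\|\hat f-u\|^2\le\|f_0-u\|^2+2\sigma Z_{\hat\alpha+\beta}\big(\|\hat f-u\|+\|f_0-u\|\big)+\operatorname{pen}(\beta)-\operatorname{pen}(\hat\alpha).$$
The middle term is at most $\theta\|\hat f-u\|^2+\theta\|f_0-u\|^2+2\sigma^2Z_{\hat\alpha+\beta}^2/\theta$, for any $\theta\in(0,1)$.

By (14), Gaussian concentration and a union bound, with probability at least $1-e^{-t}$ we have $Z_{\alpha+\beta}^2\le C(|\alpha|+|\beta|+x_\alpha+t)$ for all $\alpha$. Take $\theta=\varepsilon/3$ with $\varepsilon\in(0,1)$, take $A=2C/\theta$, and integrate over $t$. This gives
$$\mathbb E\|\hat f-u\|^2\le(1+\varepsilon)\operatorname{dist}(u,X_\beta)^2+C_\varepsilon\sigma^2(|\beta|+x_\beta).\tag{16}$$

**The constant 2.** Rescale so that $\sigma=1$, and put
$$F(u)=\min_\alpha\big\{(1+\eta)\operatorname{dist}(u,X_\alpha)^2+(2+\eta)x_\alpha+C_\eta|\alpha|\big\}.$$
Let $u$ have any finitely supported prior, and let $\alpha=\alpha(u)$ attain this minimum. Let $m(\gamma)$ and $m'(\gamma)$ be the Bayes errors given $Y_\gamma$ and given $(Y_\gamma,\alpha)$, respectively. Apply (8) both unconditionally and conditionally on $\alpha$:
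$$\int_0^1(m-m')\,d\gamma=2I(\alpha;Y_1)\le2H(\alpha)\le2\,\mathbb Ex_\alpha .$$
The last inequality follows from $\sum_\alpha e^{-x_\alpha}\le1$.

Inequality (16), used with a single pattern of code length zero, gives
$$m'(\gamma)\le(1+\varepsilon)\mathbb E\operatorname{dist}(u,X_\alpha)^2+C_\varepsilon\mathbb E|\alpha|/\gamma .$$
Since $m\ge m'$ and $m$ is nonincreasing, integrating over $[\varepsilon,1]$ yields
$$(1-\varepsilon)m(1)\le2\,\mathbb Ex_\alpha+(1+\varepsilon)\mathbb E\operatorname{dist}(u,X_\alpha)^2+C_\varepsilon\log(1/\varepsilon)\,\mathbb E|\alpha| .$$
For suitable $\varepsilon$ and $C_\eta$, every finitely supported prior therefore has Bayes risk at most $\mathbb EF(u)$.

Let $\mathcal S_u$ be the set of estimators in $L^2(N(0,I);\mathbb R^n)$ with risk at most $F(u)+1$ at $u$. Risk is convex in the estimator. By the separating hyperplane theorem and the Bayes bound, any finitely many of the sets $\mathcal S_u$ intersect. Each is convex and, by Fatou's lemma, closed, and $\mathcal S_0$ is bounded. Weak compactness gives an estimator in all of them. Together with (15), this proves (2). ∎

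## D. Proof of Theorem 2

For the upper bound in (3), apply Theorem 1 with the uniform belief on the centers of a minimal cover. The bound $R(\mathcal P)\ge s$ holds because the class contains a subspace of dimension $s$.

For the entropy lower bound, we extract nearly orthonormal modes while losing only $O(s)$ in entropy. Set $\sigma=1$.

**Lemma D.1** For each $\varepsilon>0$ there is a family $\mathcal A$ of subsets of a finite set $\Gamma$, each of size at most $s$, with $\log|\mathcal A|\ge\log N(\mathcal P)-C_\varepsilon s$ and the following property. Each $A\in\mathcal A$ has a model $p_A\in\mathcal P$ and vectors $\varphi^A_a\in V_{p_A}$, $a\in A$, such that
$$\Big|\Big\langle\sum_{a\in A}c_a\varphi_a^A,\ \sum_{a\in A'}c'_a\varphi_a^{A'}\Big\rangle-\langle c,c'\rangle\Big|\le\varepsilon\tag{17}$$
for all $A,A'\in\mathcal A$ and all unit vectors $c,c'\in\mathbb R^\Gamma$ supported on $A,A'$, respectively.

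*Proof of Lemma D.1*

Let $\tau=2^{-k}\le1/4$ be small, depending on $\varepsilon$, and put $\Lambda=\tau^{-3}$.

**Modes.** For $z\ne0$, let $z^\circ$ be the point among $z,\bar z,1/z,1/\bar z$ in the closed upper half of the unit disc. Let $Q(z)$ be the cell of $z^\circ$. The folding map $z\mapsto z^\circ$ is $1$-Lipschitz for $\kappa$.

For $|z|\le1$, let $e_z$ be the normalization of $(z^t)_{t<n}$. For $|z|>1$, let $e_z$ be the time reversal of $e_{1/z}$. The entries of $e_z$ are $O(|Q(z)|^{1/2})$. One of $\operatorname{Re}e_z$ and $\operatorname{Im}e_z$ has norm at least $2^{-1/2}$, and we normalize it to obtain $\varphi_z$. If $z$ is a root of $p$, then $\varphi_z\in V_p$.

On an inner cell $Q$, the map $z\mapsto e_z$ is Lipschitz with constant $O(1/|Q|)$. So the vectors $\varphi_z$ with $Q(z)=Q$ can be divided into $O_\tau(1)$ classes of diameter at most $\sqrt\tau$. We call these classes *labels*.

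**Selection.** Call inner cells $Q,Q'$ *linked* if $|Q'|\ge|Q|/\Lambda$ and $\kappa(Q,Q')\le\Lambda|Q|$, or if the same holds with their roles exchanged. Each cell is linked to itself, to its adjacent cells, and to $O_\tau(1)$ cells in total.

For $p\in\mathcal P$, make the following choices.

1. Let $S$ be the set of cells $Q(z)$ of its roots that have generation greater than $k$. Let $\tilde S$ be the set of their $k$th ancestors.
2. Let $S'$ be the set of members of $\tilde S$ that are not forks of $\tilde S$. Each has a child with no descendant in $\tilde S$, and these children have disjoint arcs. So $S'$ has packing constant at most $2$.
3. For each member of $S'$, choose one cell of $S$ whose $k$th ancestor it is. Keep a maximal pairwise unlinked subfamily of the chosen cells.
4. For each kept cell $Q$, choose a root $z$ with $Q(z)=Q$. Let $A(p)$ be the resulting set of pairs $(Q,\text{label of }\varphi_z)$.

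The set $A(p)$ determines $O_\tau(s)$ cells that contain all roots of $p$. To find them, first take the cells linked to the kept cells, and then their $k$th ancestors. This gives a superset of $S'$. Adding its forks gives a superset of $\tilde S$, because $S'$ contains the minimal members of $\tilde S$. Finally, descend $k$ generations, add the cells of generation at most $k$, and undo the folding. By (P) and (5), there are at least $N(\mathcal P)e^{-O_\tau(s)}$ distinct sets $A(p)$.

Join two distinct labeled cells by an edge if their cells are linked. This graph has degree $O_\tau(1)$, and each $A(p)$ is an independent set. Retain each vertex independently with probability $1/2$, and let $\Gamma$ consist of the retained vertices with no retained neighbor. Then $\Gamma$ is independent, and it contains any given $A(p)$ with probability at least $e^{-O_\tau(s)}$.

Hence some $\Gamma$ contains at least $N(\mathcal P)e^{-O_\tau(s)}$ of the sets $A(p)$. These sets form $\mathcal A$. For each, fix one model and its chosen vectors.

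**Cutting off the ends.** For a selected cell $Q$, put $\gamma=|Q|/\tau\le1/2$, $b=e^{-\gamma}$ and
$$\theta_Q(t)=1-\frac{b^t+b^{n-1-t}}{1+b^{n-1}} .$$
If $|z|\le1$ and $Q(z)=Q$, then
$$(1-\theta_Q(t))\,e_z(t)=a\,(zb)^t+a'\,(b/z)^{n-1-t},\qquad |a|,|a'|\lesssim|Q|^{1/2}.$$
Both $zb$ and $b/z$ lie inside the disc at depth $\asymp\gamma$. Up to conjugation, they are within $O(\gamma)$ of the $k$th ancestor of $Q$, which belongs to $S'$ and has size $\gamma$.

Apply (7) to $S'$, treating conjugate and time-reversed terms separately. Writing $\theta_a$ for the cutoff of the cell of $a$, we get
$$\Big\|\sum_{a\in A}c_a(1-\theta_a)\varphi_a^A\Big\|\lesssim\sqrt\tau\,\|c\|.\tag{18}$$

**Off-diagonal terms.** Let $Q=Q(z)$ and $Q'=Q(z')$ be unlinked selected cells. Put $h=\theta_Q\theta_{Q'}$ on $\{0,\dots,n-1\}$, extended by zero. With $\mu(t)=\min\{t,n-1-t\}$, we have
$$0\le\theta_Q\le\gamma\mu,\qquad|\theta_Q^{(i)}|\le2\gamma^ie^{-\gamma\mu}\quad(i=1,2,3)$$
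on $[0,n-1]$. By the product rule, the third derivative of $\theta_Q\theta_{Q'}$ has integral $O(\gamma\gamma')$ in absolute value. The values of $h$ within three steps of either end are also $O(\gamma\gamma')$. So the third difference of $h$ has $\ell^1$ norm $O(\gamma\gamma')$.

The sequence $e_z\overline{e_{z'}}$ is geometric. Its ratio $x=z\bar z'$ has $1/4\le|x|\le4$, and its entries are $O(\sqrt{|Q||Q'|})$. Moreover,
$$|1-x|\gtrsim\kappa(z,1/\bar z')\ge\kappa(z^\circ,z'^\circ)\gtrsim D(Q,Q').$$
Summing by parts three times gives
$$|\langle\theta_Qe_z,\theta_{Q'}e_{z'}\rangle|\lesssim\tau^{-2}K(Q,Q')^{3/2}.$$
This also covers conjugate roots, so the same bound holds for $\varphi_z$ and $\varphi_{z'}$.

For fixed $Q$, summing over the cells $Q'$ not linked to it gives
$$\sum_{Q'}K(Q,Q')^{3/2}\Big(\frac{|Q'|}{|Q|}\Big)^{1/2}=\sum_{Q'}\frac{|Q||Q'|^2}{D(Q,Q')^3}\lesssim\int_{\bigcup Q'}\frac{|Q|}{(|Q|+\kappa(z,Q))^3}\lesssim\frac1\Lambda .$$
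The last step holds because each such cell lies either within $O(|Q|/\Lambda)$ of $\mathbb T$ or at distance more than $\Lambda|Q|$ from $Q$.

By Schur's test, the off-diagonal part of the matrix $\langle\theta_a\varphi_a^A,\theta_{a'}\varphi_{a'}^{A'}\rangle$ has norm $O(\tau^{-2}/\Lambda)=O(\tau)$. Its entries with $a=a'$ equal $1+O(\sqrt\tau)$, by (18) and the definition of labels. Taking $A=A'$ shows that the cut-off sums have norm $O(\|c\|)$. Restoring the remainders by (18) proves (17) with error $O(\sqrt\tau)$. ∎

**Lemma D.2** Let $\varepsilon$ be small and $H\ge\varepsilon^{-2}$. Suppose that at most $e^H$ unit vectors $f_i$ satisfy $\mathbb E\max_i\langle\xi,f_i\rangle\ge(1-\varepsilon)\sqrt{2H}$. Then the minimax risk over their scalar multiples is at least $(1-C\varepsilon^{1/4})\,2H$.

*Proof of Lemma D.2*

Let $\beta$ be a median of the maximum. Gaussian concentration gives $(1-C\varepsilon)2H\le\beta^2\le CH$.

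Put $P_i=N(\beta f_i,I)$ and $P_0=N(0,I)$. Choose a prior on the $f_i$ that maximizes the mutual information $I$ between $i$ and $\beta f_i+\xi$, and let $\bar P$ be the output law. The optimality conditions give $\mathrm{KL}(P_i\|\bar P)\le I$ for every $i$ [16, Theorem 4.5.1].

The function $\phi=\log(d\bar P/dP_0)$ is $\beta$-Lipschitz, and
$$\mathbb E_{P_i}\phi=\beta^2/2-\mathrm{KL}(P_i\|\bar P)\ge G:=\beta^2/2-I.$$
Suppose $G\ge4$. Markov's inequality gives $P_0(\phi\ge G/2)\le1/4$. A change of measure and Gaussian concentration give
$$P_0\big(\phi<G/2,\ \langle\xi,f_i\rangle\ge\beta\big)\le e^{-\beta^2/2}P_i(\phi<G/2)\le e^{-\beta^2/2-G^2/(8\beta^2)} .$$
Summing over $i$ yields $1/4\le\exp(H-\beta^2/2-G^2/(8\beta^2))$. Therefore $G\lesssim\sqrt\varepsilon\,\beta^2$, and this also holds when $G<4$.

By (8), $\int_0^{\beta^2}(1-m)=2G$, where $m\le1$ is nonincreasing. At $\gamma=(1-\varepsilon^{1/4})\beta^2$ we obtain $m(\gamma)\ge1-C\varepsilon^{1/4}$. The Bayes risk for the signals $\sqrt\gamma f_i$ is $\gamma\,m(\gamma)$, which proves the lemma. ∎

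*Proof of the lower bound in (3)*

Take $\mathcal A$ from Lemma D.1, with $\varepsilon$ small. For independent standard exponential variables $E_a$,
$$\mathbb E\max_{A\in\mathcal A}\sum_{a\in A}E_a\ge\log|\mathcal A|.\tag{19}$$
This is a sharp form of a Sudakov-type minoration (compare [15]), and it follows by induction on $|\Gamma|$. Suppose $N_1$ sets contain a given element $a$ and $N_0$ do not. Conditioning on $E_a$ bounds the left side below by $\mathbb E\max\{\log N_0,\ E_a+\log N_1\}$. This equals $\log N_0+N_1/N_0$ if $N_1\le N_0$, and is at least $1+\log N_1$ otherwise. Both quantities are at least $\log(N_0+N_1)$.

For a standard normal $g_a$, the variable $g_a^2+C_\varepsilon$ stochastically dominates $(2-\varepsilon)E_a$. Also, $\max_A\|g_A\|$ has variance at most $1$, where $g_A=(g_a)_{a\in A}$. Hence
$$\Big(\mathbb E\max_A\|g_A\|\Big)^2\ge(2-\varepsilon)\log|\mathcal A|-C'_\varepsilon s.\tag{20}$$
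We may assume that $\log|\mathcal A|/s$ exceeds any prescribed constant depending on $\varepsilon$. Otherwise the desired bound holds once $C_\eta$ is large.

For each nonempty $A$, take an $\varepsilon$-net of the unit sphere of $\mathbb R^A$. For each net point $c$, let $f_{A,c}$ be the normalization of $\sum_ac_a\varphi_a^A$. There are at most $e^H$ such pairs, where $H=\log|\mathcal A|+s\log(3/\varepsilon)$. By (17),
$$\|c-c'\|^2\le\|f_{A,c}-f_{A',c'}\|^2+C\varepsilon.$$

Add an independent $N(0,C\varepsilon)$ variable to each $\langle\xi,f_{A,c}\rangle$. The resulting process has increments at least as large as those of $\langle g,c\rangle$. The Sudakov–Fernique inequality and (20) then give
$$\mathbb E\max_{A,c}\langle\xi,f_{A,c}\rangle\ge(1-\varepsilon)\,\mathbb E\max_A\|g_A\|-\sqrt{2C\varepsilon H}\ge(1-C'\sqrt\varepsilon)\sqrt{2H}.$$
Every multiple of $f_{A,c}$ lies in $V_{p_A}$. Lemma D.2 therefore yields
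$$R(\mathcal P)\ge(1-C\varepsilon^{1/8})\,2\big(\log N(\mathcal P)-C_\varepsilon s\big).$$
Choosing $\varepsilon$ in terms of $\eta$ proves (a).

*Proof of (b)*

For integers $s,k\ge1$, let $\mathcal P_{s,k}$ be the set of models of order $s$ with $r(p)\le k$. If it is nonempty, part (a) gives $(2-\eta/2)\log N(\mathcal P_{s,k})\le k+C_\eta s$.

Let $\pi$ be the mixture, with weights proportional to $2^{-s}k^{-2}$, of the uniform laws on the centers of minimal covers of these sets. If all the sets are empty, any belief works. For $p$ of order $s$ with $k=\lceil r(p)\rceil<\infty$,
$$\log\frac1{\pi(B(p))}\le\frac{k+C_\eta s}{2-\eta/2}+s+2\log k+1 .$$
Bounding $2\log k$ by a small multiple of $k$ plus a constant proves (b). ∎

## E. Proof of Theorem 3

**Transport balls.** For $z\in Q$, definition (1) gives $e^{-d(z,Q')}\lesssim\min\{|Q|,|Q'|\}/D(Q,Q')$. Only $O(1)$ cells in each generation meet the real axis. Summing one generation at a time, we obtain
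$$\sum_{Q'}e^{-(1+\varepsilon)d(z,Q')}\le C_\varepsilon,\qquad\sum_{Q'\cap\mathbb R\ne\emptyset}e^{-d(z,Q')/2}\le C.\tag{21}$$

Let $d_1(p,q)\le D$, and fix an optimal matching. From each conjugate pair of nonreal roots of $p$, choose the member with the shorter matched distance. Record its cell, with the tag "pair", at the matched root of $q$. Record each real root similarly, with the tag "real". Leave the other roots of $q$ blank.

Give a pair entry the cost $2d(z,Q')$ and a real entry the cost $d(z,Q')$, where $z$ is the root of $q$ and $Q'$ is the recorded cell. The total cost is at most $D$. Weight each possible record by $\exp(-(1+\varepsilon)\,\text{cost}/2)$. By (21), the total weight is at most $C_\varepsilon^s$, so at most $C_\varepsilon^se^{(1+\varepsilon)D/2}$ records have cost at most $D$.

A record determines $O(s)$ cells containing all the roots. By (P) and (5),
$$\log N(\{p:d_1(p,q)\le D\})\le(1+\varepsilon)D/2+C_\varepsilon s.\tag{22}$$

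**All models.** There are $O(n)$ cells, and $O(\sqrt n)$ of them meet the real axis. With $k$ conjugate pairs and $j=s-2k$ real roots, the number of unordered choices of cells is at most
$$\frac{(Cn)^k}{k!}\cdot\frac{(C(\sqrt n+s))^j}{j!}\le C'^s(n/s)^{s/2}.$$
Here we used $s^k/k!\le e^s$ and $\sqrt n/s+1\le2\sqrt{n/s}$. Summing over $k$ and using (P) and (5),
$$\log N(\{\text{all models of order }s\})\le\tfrac s2\log(n/s)+Cs.\tag{23}$$

*Proof of (a)*

Put half of the belief uniformly on the centers of the cover in (23). Distribute the other half over the covers in (22), for $q=q_1,\dots,q_M$ and $D=1,2,\dots$, with weights proportional to $1/(MD^2)$. Apply Theorem 1 with small parameters, and use $2\log D\le\varepsilon D+C_\varepsilon$.

*Proof of (b)*

Put $t=D/(2k)\le\log n$. For every $z\neq0$, at least $ce^t$ cells contain a nonzero point within $d$-distance $t$ of $z$. For bounded $t$, the cell $Q$ of $z$ suffices. Otherwise fix a large absolute constant $C_1\ge2L$.

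- If $|Q|\le C_1e^{-t}$, use the cells of the same generation within chordal distance $e^t|Q|/C_1$ of $z$.
- If $|Q|>C_1e^{-t}$, use a whole generation of size $\asymp C_1e^{-t}$. Such a generation exists because $t\le\log n$.

In both cases there are at least $ce^t$ cells, and (1) bounds their distance from $z$ by $t$.

Move one root from each conjugate pair of $q$ to any of these cells, and move its conjugate symmetrically. The resulting real model has $d_1(p,q)\le2kt=D$. There are at least $(ce^t)^k$ choices of cells, and each pattern arises from at most $s^k$ of them. By (5),
$$\log N(\{p:d_1(p,q)\le D\})\ge D/2-Cs\log(es).$$
Theorem 2(a) completes the proof. ∎
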